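\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vs}{\varsigma}

\begin{document}

\title{Optimal Error Probability near the Lattice Rates for Function Decoding in the Gaussian Two-way Relay Channel at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nam, Chung, and Lee let the relay of a Gaussian two-way relay channel decode a lattice sum, and bounded its error probability using the Poltyrev exponent. We determine how far this can be improved with arbitrary non-adaptive encoders and any decoded function that is one-to-one in each message. We assume that the two rates differ by $\frac12\log(P_1/P_2)$, as in their scheme, and that the signal to noise ratio (SNR) exceeds a finite threshold depending only on the power ratio $P_1/P_2$. We find the exact reliability function from the lattice rates down to about half a bit below them. It exceeds the Poltyrev exponent by a term of order $\mathrm{SNR}^{-2}$, and their scheme attains it once the relay's scaling factor is changed. We also find the exact dispersion, and show that deterministic codes cannot reach the lattice rates with vanishing maximal error probability.
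\end{abstract}

\section{Introduction}

In the Gaussian two-way relay channel (TRC), two sources with powers $P_1$ and $P_2$ communicate through a relay that hears the sum of their signals in noise of variance $\sigma^2$. Each source knows its own message. It is therefore enough for the relay to decode a function of the messages from which either one can be found given the other.

Lattice codes were applied to this task in \cite{Wilson,NG}. Nam, Chung, and Lee \cite{NCL} treated unequal powers with a chain of nested lattices and reached the rates
\begin{equation}
R_i^*=\frac12\log\left(\frac{P_i}{P_1+P_2}+\frac{P_i}{\sigma^2}\right),\quad i=1,2. \label{eq:rates}
\end{equation}
Below these rates, their Theorem 3 shows that the relay's error probability decays at least with the Poltyrev exponent \cite{Poltyrev}. At low SNR, non-Gaussian inputs beat (\ref{eq:rates}) \cite{ZG,Lim}. In the other direction, the published upper bounds we know for arbitrary codes give the relay one of the messages \cite[Sec.~XI]{NG}. They yield the larger rates $\frac12\log(1+P_i/\sigma^2)$, and so say nothing sharp about errors near (\ref{eq:rates}).

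Much more is known for one user. The reliability function at high rates is due to Shannon \cite{Shannon}, and the dispersion, which governs the $n^{-1/2}$ term of the best rate, is given in \cite{PPV}. Liu, Moulin, and Koetter \cite{LMK} showed that the minimum mean-square error (MMSE) scaling of \cite{EZ} is not the best scaling for error exponents. For a receiver that decodes both messages, lattice exponents were studied in \cite{HKE}. There the inner product of the two codewords enters the achievable dispersion \cite{ML}, and Tan \cite{Tan} recently determined the second-order region at the corner points.

Here we find the optimal error probability of function decoding at high SNR, for non-adaptive encoders and the rate pairs generated by the lattice chain of \cite{NCL}. We obtain the exact exponent over a range of about half a bit, and the exact dispersion
\begin{equation}
V=\frac12-\frac{P_1^2+P_2^2}{2(P_1+P_2)^2}\left(\frac{\sigma^2}{P_1+P_2+\sigma^2}\right)^2 . \label{eq:V}
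\end{equation}
These are equalities at each SNR above a threshold. They imply a strong converse at (\ref{eq:rates}). We also show that, for deterministic codes, the maximal error criterion gives strictly smaller rates than the average one. Dueck \cite{Dueck} found this phenomenon in discrete multiuser channels.

The converses use Haroutunian's change of measure \cite{Har}, conditioning on correct decoding \cite{TW}, and Talagrand's inequality \cite{Tal}, which was applied to Gaussian multiuser converses in \cite{PW}. As in Sato's bound \cite{Sato}, we alter a joint law while keeping the marginal on which decoding depends. The new ingredient is Lemma \ref{lem:main}. It holds for dependent messages and charges a code for its distance from a Gaussian law. At high SNR this charge outweighs whatever a non-Gaussian code can gain.

Section II sets up the problem. Section III proves the lower bounds on the error probability, Section IV gives the matching lattice scheme, and Section V lists what remains open.

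\section{System Model}

Logarithms are natural. We scale the channel so that $P_1+P_2=1$, with $P_1,P_2>0$, and the SNR is $1/\sigma^2$. A code of length $n$ consists of
\begin{itemize}
\item independent uniform messages $W_i\in\{1,\dots,M_i\}$, with $W=(W_1,W_2)$,
\item codewords $X_i=x_i(W_i)\in\mathbb{R}^n$ with $|X_i|^2\le nP_i$, where $|\cdot|$ is the Euclidean norm,
\item a function $T(w_1,w_2)$ that is one-to-one in each argument when the other is fixed,
\item a decoder $\phi$ at the relay.
\end{itemize}
The relay receives
\begin{equation*}
Y=S+\sigma Z,\qquad S=X_1+X_2,\qquad Z\sim\mathcal N(0,I_n),
\end{equation*}
and errs if $\phi(Y)\ne T(W)$. The designer may choose $T$. Finite-field sums qualify, as does the function decoded in \cite{NCL} for each value of the dithers. Shared randomness cannot lower the best average error probability, since we may fix its best value.

The lattice chain of \cite{NCL} produces the rate pairs
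\begin{equation}
R_i=\tfrac12\log(P_i/v),\quad i=1,2, \label{eq:line}
\end{equation}
and we study these. The pair (\ref{eq:rates}) corresponds to $v=\nu_0\triangleq\sigma^2/(1+\sigma^2)$. Let $\epsilon_n(v)$ be the infimum of the average error probability over codes with $M_i=\lceil e^{nR_i}\rceil$.

To describe the exponent, put
\begin{equation*}
\psi(x)=\tfrac12(x-1-\log x),\qquad \iota(\rho)=-\tfrac12\log(1-\rho^2).
\end{equation*}
The Poltyrev exponent equals $\psi$ on $[1,2]$, so the exponent in \cite{NCL} is $\psi(v/\nu_0)$ for $\nu_0\le v\le2\nu_0$. For $\lambda\ge0$, let $t_i>0$ solve $t_i+\lambda t_i^2=P_i$, and define
\begin{gather}
t=t_1+t_2,\qquad \nu=\frac{t\sigma^2}{t+\sigma^2},\qquad v(\lambda)=\nu+\lambda t^2,\nonumber\\
E(\lambda)=\psi\big(v(\lambda)/\nu\big)-\psi(P_1/t_1)-\psi(P_2/t_2). \label{eq:E}
\end{gather}
As $\lambda$ grows, $\lambda t^2$ increases and $\nu$ decreases. Let $\lambda_c$ be the point where they meet. For small $\sigma$, we have $\lambda_c\le2\sigma^2$ and $dv/d\lambda=1+O(\sigma^2)$ on $[0,3\sigma^2]$. Also, $v(0)=\nu_0$ and $v(\lambda_c)=2\nu_0(1-O(\sigma^4))$. Thus $[0,\lambda_c]$ parametrizes the rates from $R_i^*$ down to $R_i^*-\frac12\log2+O(\sigma^4)$.

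\section{Lower bounds for the error probability}

This section is devoted to the following converse.

\begin{theorem}\label{th:conv}
There are $\sigma_0,\beta_0>0$, depending only on $P_1/P_2$, such that the following hold for $0<\sigma\le\sigma_0$.

\noindent a) For $0\le\lambda\le\lambda_c$, $\ \epsilon_n(v(\lambda))\ge e^{-n(E(\lambda)+o(1))}$.

\noindent b) For every real $b$, at the rates $R_i=R_i^*-b/\sqrt n$,
\begin{equation*}
\liminf_{n\to\infty}\epsilon_n\big(\nu_0e^{2b/\sqrt n}\big)\ge\Phi\big(-b/\sqrt V\big),
\end{equation*}
where $\Phi$ is the standard normal distribution function and $V$ is given by (\ref{eq:V}).

\noindent c) If deterministic codes with rates (\ref{eq:line}) have vanishing maximal error probability, then
\begin{equation*}
R_i\le\frac12\log\left(\frac{P_i}{(1+\beta_0)(P_1+P_2)}+\frac{P_i}{\sigma^2}\right)<R_i^* .
\end{equation*}
\end{theorem}

The threshold $\sigma_0$ does not depend on $\lambda$ or $b$. The proof occupies the next five subsections.

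\subsection{Preliminaries}

We append one coordinate, which the decoder ignores, and call the new length $n$. This lets us assume that $|X_i|^2=nP_i$ and $e^{nR_i-O(1)}\le M_i\le e^{nR_i}$.

In this section, \emph{entropies, mutual informations, and divergences are divided by $n$}. For random vectors, $\ip AB=\frac1n\E[A^TB]$ and $\|A\|^2=\ip AA$. The \emph{distance} between two laws is the minimum of $\|A-B\|$ over their couplings. We call $\mathcal N_u=\mathcal N(0,uI_n)$ \emph{white}, and \emph{standard} if $u=1$. The letter $C$ denotes constants that depend only on $P_1/P_2$.

We use two known facts. The first is Talagrand's inequality \cite{Tal}, applied conditionally. The second follows from the convexity of divergence.
\begin{itemize}
\item[(T)] If $D(P_{A|F}\|\mathcal N_u)=\delta$, averaged over $F$, then $A$ can be coupled with $G\sim\mathcal N_u$, independent of $F$, so that $\|A-G\|^2\le2u\delta$.
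\item[(S)] If $A$ is within distance $x$ of $\mathcal N_u$, and $G\sim\mathcal N_{u'}$ is independent of $A$, then $D(P_{A+G}\|\mathcal N_{u+u'})\le x^2/(2u')$.
\end{itemize}

Fix $\tau=P_1P_2/10$. Given a law of $W_i$, let $\omega_i$ be the distance of $X_i+\tau N_i$ from $\mathcal N_{P_i+\tau^2}$, where $N_i$ is standard and independent of $W_i$. Put $\omega^2=\omega_1^2+\omega_2^2$, so that $\omega^2\le C$. Comparing second moments shows that $\omega_i$ is at most twice the distance of $X_i+\tau N_i$ from any white law.

\begin{lemma}\label{lem:weak}
Let $\|A\|=1$, let $F$ be discrete, and let $N$ be standard and independent of $(A,F)$. Put
\begin{equation*}
\kappa=D(P_{A+N|F}\|\mathcal N_2)=\tfrac12\log2-I(A;A+N|F).
\end{equation*}
For $0\le s\le\frac12$ and $c=\sqrt{1-s^2}$, let $U=sA+c\tilde N$, with $\tilde N$ standard and independent of $(A,F)$. Then, on a suitable probability space, the following hold.

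\noindent a) $\|U-G\|\le2s\sqrt\kappa$ for a standard $G$ independent of $F$.

\noindent b) $A-sU=G'+G''+J$, where $\|J\|\le3\sqrt\kappa$, and each of $G',G''$ is white with variance at most $5$ and is independent of $(F,U)$.
\end{lemma}

\begin{IEEEproof}
Let $B=A+N$, and realize $U$ as $sB+\sqrt{1-2s^2}N'$ with an independent standard $N'$. Applying (T) to $B$ gives a).

If $B$ had law $\mathcal N_2$, then $B-2sU$ would have law $\mathcal N_{2-4s^2}$ given $U$. The chain rule therefore gives $D(P_{B-2sU|F,U}\|\mathcal N_{2-4s^2})\le\kappa$. By (T), $B=2sU+G_0+J_0$, where $G_0\sim\mathcal N_{2-4s^2}$ is independent of $(F,U)$ and $\|J_0\|\le2\sqrt\kappa$. Also, $N=(s/c^2)(U-sA)+G_1$, where $G_1$ is white with variance at most $1$ and is independent of $(A,F,U)$. Substituting into $A=B-N$,
\begin{equation*}
\frac{1-2s^2}{c^2}(A-sU)=G_0-G_1+J_0 .
\end{equation*}
The factor on the left is at least $2/3$, which proves b).
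\end{IEEEproof}

\subsection{An inequality for error-free decoding}

The idea is as follows. With Gaussian inputs, the relay could not distinguish its noise from a noise containing a small multiple of the part of $X_1$ orthogonal to $S$. Given $X_1$, such a noise partly cancels $X_2$, and the capacity of the weakened channel is $R_2^*$. We carry this out for arbitrary codes, and show that every error term is absorbed by a larger gain.

\begin{lemma}\label{lem:main}
There are $\varepsilon_0,c_0>0$, depending only on $P_1/P_2$, with the following property. Let $(W,Y)$ have any joint law under which $T(W)$ is almost surely a function of $Y$. Write $Y=S+\vs Z$ for some $\vs>0$, and put
\begin{gather*}
K=R_1+R_2-H(W),\qquad d=D(P_{Z|W}\|\mathcal N_1),\\
\rho=\ip{X_1}{X_2}/\sqrt{P_1P_2},\qquad \Sigma=\|S\|^2,\qquad L=\min_\alpha\|S-\alpha Y\|^2 .
\end{gather*}
If $\vs,K,d\le\varepsilon_0$ and $v\le(1+\varepsilon_0)\vs^2$, then $\Sigma\ge\frac12$ and
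\begin{equation}
\Gamma\triangleq\tfrac12\log(v/L)+K-\iota(\rho)\ \ge\ c_0\omega^2-Cd. \label{eq:main}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Normalization.} Since $(W_1,Y)$ determines $W_2$,
\begin{equation*}
R_2-K\le H(W_2|W_1)=I(W_2;Y|W_1)\le\log\left(\frac{\sqrt{P_2(1-\rho^2)}}{\vs}+\|Z\|\right)+\tfrac12\log2\pi e-h(Z|W).
\end{equation*}
As $\varepsilon_0\to0$, (T) gives $\|Z\|\to1$ and $\ip SZ\to0$, and hence $h(Z|W)\to\frac12\log2\pi e$. The display and the bound on $v$ then force $\rho\to0$ and $\Sigma\to1$, uniformly.

Regress $Y$ on $S$ and divide $Y$ by the coefficient. After redefining $\vs$ and $Z$, we have
\begin{equation*}
\ip SZ=0,\qquad\|Z\|=1,\qquad L=\frac{\Sigma\vs^2}{\Sigma+\vs^2},\qquad h(Z|W)\ge\tfrac12\log2\pi e-d .
\end{equation*}
The last bound holds because regression minimizes the divergence from the channels $\mathcal N(kS,uI_n)$. The value of $L$ is unchanged, and $\vs$ has at most doubled.

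\emph{Step 2: Resampling.} Draw $W'$ from the posterior of $W$ given $Y$, conditionally independently of $W$. Let $S'$ be its codeword sum, and write $Y=S'+\vs Z'$. Then $T(W')=T(W)$ almost surely.

Put $m=\|Z-Z'\|^2=\|S-S'\|^2/\vs^2\le4$. The vector $Z-Z'$ is a function of $(W,W')$, and $\|(Z+Z')/2\|^2=1-m/4$. Hence
\begin{equation}
I(W;Y|W')=h(Z'|W')-h(Z'|W,W')\ge m/8-d. \label{eq:resample}
\end{equation}

Let $a_i=\ip{X_i}{S}/\Sigma$, so that $a_1+a_2=1$. Both vectors $X_i-a_iS$ have squared norm $\Delta=P_1P_2(1-\rho^2)/\Sigma$. Similarly, write
\begin{equation*}
X_i=a_i'S'+\sqrt{\Delta_i}\,A_i,\qquad\ip{A_i}{S'}=0,\quad\|A_i\|=1 .
\end{equation*}
As $\varepsilon_0\to0$, we have $a_i,a_i'\to P_i$ and $\Delta,\Delta_i\to P_1P_2$. Let $\kappa_i$ be the quantity in Lemma \ref{lem:weak} for $A=A_i$ and $F=W'$. Define $\Gamma_i=\Gamma+\frac12\log(\Delta_i/\Delta)$, so that
\begin{equation}
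\Gamma_1=K-R_2+\frac12\log\frac{\Sigma\Delta_1}{P_1L}. \label{eq:G1}
\end{equation}
Now $\Delta_i-\Delta=(a_i^2-a_i'^2)\Sigma\le2a_i\ip{X_i}{S-S'}$ and $\ip S{S-S'}=\vs^2m/2$. Therefore
\begin{equation}
a_2\Gamma_1+a_1\Gamma_2\le\Gamma+C\vs^2m. \label{eq:avg}
\end{equation}
Steps 3--5 are written for $i=1$. They apply equally with the users interchanged.

\emph{Step 3: A worse noise.} Let $s=\vs a_1'/\sqrt{\Delta_1}$, $c=\sqrt{1-s^2}$, and $U=sA_1+c\tilde N$, with $\tilde N$ standard and independent of $(W,W')$. By Lemma \ref{lem:weak}a) and (T), we can generate $Z''$ from $(W',U)$ and fresh randomness so that $(W',Z'')$ has the law of $(W,Z)$ and
\begin{equation}
\|Z''-U\|\le2s\sqrt{\kappa_1}+\sqrt{2d}. \label{eq:ZU}
\end{equation}
Put $Y''=S'+\vs Z''$. Then $(W',Y'')$ has the law of $(W,Y)$, so $Y''$ determines $T(W')=T(W)$. Consequently,
\begin{equation}
R_2-K\le H(W_2|W_1)=h(Y''|W_1)-h(Y''|W). \label{eq:cut}
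\end{equation}

We first bound the last term. By data processing,
\begin{equation*}
I(W;Y'')\le I(W;W')+I(W;U|W')\le I(W;Y)-I(W;Y|W')-\log c .
\end{equation*}
Since $h(Y'')=h(Y)$, (\ref{eq:resample}) gives
\begin{equation}
h(Y''|W)\ge\tfrac12\log(2\pi e\vs^2c^2)+m/8-2d. \label{eq:low}
\end{equation}

For the other term, compare $Y''$ with $Y^\circ=S'+\vs U$. Both have squared norm $\Sigma+\vs^2$, and $\ip{X_1}{Y^\circ}=a_1'(\Sigma+\vs^2)$. With $\beta=\ip{X_1}{Y^\circ}/P_1$, it follows that
\begin{equation*}
q\triangleq\|Y^\circ-\beta X_1\|^2=(\Sigma+\vs^2)c^2\Delta_1/P_1 .
\end{equation*}
By Lemma \ref{lem:weak}b), $\E[A_1|W',U]=sU+\bar J$ with $\|\bar J\|\le3\sqrt{\kappa_1}$. Moreover, $\ip{\bar J}U=0$ and $\|U\|=\|Z''\|=1$. Thus
\begin{equation*}
\ip{A_1}{Z''-U}=-\tfrac s2\|Z''-U\|^2+\ip{\bar J}{Z''-U}.
\end{equation*}
Since $S'$ is orthogonal to both $Z''$ and $U$, we have $\ip{X_1}{Y''-Y^\circ}=\vs\sqrt{\Delta_1}\ip{A_1}{Z''-U}$. By (\ref{eq:ZU}), its absolute value is at most $C(\vs^2\kappa_1+d)$. Hence $\|Y''-\beta X_1\|^2\le q+C(\vs^2\kappa_1+d)$. Writing $\delta_1=D(P_{Y''-\beta X_1|W_1}\|\mathcal N_q)$, we get
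\begin{equation*}
h(Y''|W_1)\le\tfrac12\log(2\pi eq)-\delta_1+C(\vs^2\kappa_1+d).
\end{equation*}
Together with (\ref{eq:G1}), (\ref{eq:cut}), and (\ref{eq:low}), this yields
\begin{equation}
\delta_1+m/8\le\Gamma_1+C(\vs^2\kappa_1+d). \label{eq:A}
\end{equation}

\emph{Step 4: Bounding $\kappa_1$.} As $H(W|Y)=H(W_1|Y)$,
\begin{align*}
I(W_1;W')&\le I(W_1;Y)=H(W_1)-H(W)+I(W;Y)\\
&\le K-R_2+\tfrac12\log(\Sigma/L)+d=\Gamma_1+\tfrac12\log(P_1/\Delta_1)+d.
\end{align*}
Let $B=A_1+N$, with $N$ standard and independent of $(W,W')$, and let $\hat X=a_1'S'+\frac12\sqrt{\Delta_1}B$. The error $X_1-\hat X$ is orthogonal to $\hat X$ and has squared norm $\Delta_1/2$. Regressing $\hat X$ on $X_1$ therefore leaves a residual of squared norm $\|\hat X\|^2\Delta_1/(2P_1)$. So
\begin{equation*}
I(W_1;B,W')\ge I(W_1;\hat X)\ge\tfrac12\log(2P_1/\Delta_1)-\chi_1,\qquad\chi_1\triangleq\min_uD(P_{\hat X}\|\mathcal N_u).
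\end{equation*}
Since $\kappa_1=\frac12\log2-I(W_1;B|W')$, subtracting the two bounds gives
\begin{equation}
\kappa_1\le\Gamma_1+d+\chi_1. \label{eq:B}
\end{equation}

\emph{Step 5: Bounding $\omega$ and $\chi_1$.} Put $\eta^2=\delta_1+\delta_2+\vs^2(m+\kappa_1+\kappa_2+d)$ and $g=\ip{X_1}{S'}/P_1-1$. For small $\varepsilon_0$, we have $|g|\le\frac14$. The definitions of $s$ and $\beta$ give
\begin{equation*}
Y^\circ-\beta X_1=c^2\big(X_2-gX_1+S'-S\big)+\vs c\tilde N .
\end{equation*}
Apply (T) to $Y''-\beta X_1$ given $W_1$, use (\ref{eq:ZU}), and divide by $c^2$. Then add independent white noise of variance $\tau^2-\vs^2/c^2$ to both of the vectors being compared. We obtain
\begin{equation}
\|X_2+\tau N_2-gX_1-G\|\le C\eta. \label{eq:cond}
\end{equation}
Here $N_2$ is standard and independent of $(W,W')$, while $G$ is white, independent of $W_1$, and of variance at least $\tau^2$.

By splitting off a part of $G$ with variance $g^2\tau^2$, we see that $gX_1+G$ is within $|g|\omega_1$ of a white law. Hence $\omega_2\le C\eta+\omega_1/2$. Combining this with its symmetric counterpart,
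\begin{equation}
\omega\le C\eta. \label{eq:om}
\end{equation}

Next, $2\hat X=X_1+a_1'S'+\sqrt{\Delta_1}N$. Let $p=1+a_1'+a_1'g$, and split $\sqrt{\Delta_1}N$ into independent white parts $a_1'\tau N_2$, $p\tau N_1$, and a remainder. By the choice of $\tau$, the remainder has variance at least $\Delta_1/2$. Without it, $2\hat X$ is within $C\eta$ of $p(X_1+\tau N_1)+a_1'G$ by (\ref{eq:cond}), and thus within $C\eta$ of a white law by (\ref{eq:om}). Now (S) gives $\chi_1\le C\eta^2$.

\emph{Step 6: Absorbing the error terms.} Average (\ref{eq:A}) and (\ref{eq:B}) with their counterparts, using the weights in (\ref{eq:avg}). With $c_1=\frac12\min(P_1,P_2)$,
\begin{align*}
c_1(\delta_1+\delta_2)+m/8&\le\Gamma+C\vs^2(m+\kappa_1+\kappa_2)+Cd,\\
c_1(\kappa_1+\kappa_2)&\le\Gamma+C\eta^2+d.
\end{align*}
Add $\theta=c_1/(2C)$ times the second line to the first. For small $\varepsilon_0$, all terms on the right that contain $\delta_i$, $m$, or $\kappa_i$ are absorbed on the left. This leaves
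\begin{equation*}
c_2(\delta_1+\delta_2+m+\kappa_1+\kappa_2)\le(1+\theta)\Gamma+Cd
\end{equation*}
for a constant $c_2>0$. With (\ref{eq:om}), this proves (\ref{eq:main}).
\end{IEEEproof}

\subsection{Correlating the messages}

Positively correlated codewords make $S$ harder to estimate. The next lemma shows that such pairs are as frequent as in Gaussian codebooks, up to a change of order $\omega^2$ in the correlation. Write $\xi_i=X_i/\sqrt{P_i}$, and let $[x,y]=x^Ty/n$, with no expectation.

\begin{lemma}\label{lem:tilt}
Fix $0<\rho_*\le\frac14$. For each $n$, let $\pi_1,\pi_2$ be laws on the message sets, with associated distance $\omega$. For large $n$ there is a law $Q_W$, whose marginals are at most $\frac54\pi_i$, such that
\begin{equation*}
Q_W\le e^{n(\iota(\rho_*)+o(1))}\,\pi_1\times\pi_2,\qquad\big|[\xi_1,\xi_2]-\rho_*\big|\le C\omega^2+o(1)\quad Q_W\text{-a.s.}
\end{equation*}
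\end{lemma}

\begin{IEEEproof}
Let $r=\max\{\rho_*-C_1\omega^2,0\}$ and $s=\sqrt r$. The large constant $C_1$ is chosen at the end, and the other constants before that point do not depend on it. Apply Lemma \ref{lem:weak} to $A=\xi_i$ under $\pi_i$, with $F$ constant. By (S), $\kappa\le C\omega^2$.

Draw one standard vector $G$. Independently for $i=1,2$, draw $U_i$ given $G$ from the coupling in part a), and then $(W_i,G_i',G_i'',J_i)$ given $U_i$ as in part b). Each of $G_i',G_i''$ is then independent of the collection formed by $U_i$, $G$, and the other user's variables.

Put $\zeta_i=\xi_i-sU_i$. In probability, $[U_i,U_i]$ and $[G,G]$ tend to $1$, and $[\zeta_i,U_i]\to0$. Also, $[\zeta_i-J_i,y]\to0$ for $y\in\{G,U_1,U_2,\zeta_j,J_j\}$ with $j\ne i$. By Markov's inequality, with probability at least $0.9$, both users satisfy $[J_i,J_i]\le C\omega^2$ and $[U_i-G,U_i-G]\le Cr\omega^2$. Hence, with probability at least $0.9-o(1)$,
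\begin{align}
[\xi_i,G]&=s[U_i,G]+[J_i,G-U_i]+o(1)=s(1+O(\omega^2))+o(1),\label{eq:p1}\\
[\xi_1,\xi_2]&=r[U_1,U_2]+s[J_1-J_2,U_2-U_1]+[J_1,J_2]+o(1)\nonumber\\
&=r+O(\omega^2)+o(1).\label{eq:p2}
\end{align}

With probability tending to one, we also have
\begin{equation}
\Pr(W_i|G)\le e^{o(n)}(1-r)^{-n/2}\pi_i(W_i). \label{eq:p3}
\end{equation}
Indeed, for each value of $G$, the messages whose posterior exceeds $M$ times their prior have prior mass at most $1/M$. This event would thus have probability at most $1/M$ if $U_i$ were standard and independent of $W_i$, with $G$ generated from $U_i$ by the same kernel. The likelihood ratio of the true law to this alternative is $(1-r)^{-n/2}\exp(\frac12|U_i|^2-\frac12|\tilde N_i|^2)$. With probability tending to one it equals $(1-r)^{-n/2}e^{o(n)}$, and (\ref{eq:p3}) follows.

Let $\mathcal G$ be the event that (\ref{eq:p1})--(\ref{eq:p3}) hold. It has probability at least $0.8$ for large $n$. Suppose that $r>0$, so that $\omega^2<1/C_1$. On $\mathcal G$, the cosine of the angle between $G$ and $\xi_1+\xi_2$ is at least $\sqrt{2r/(1+r)}\,(1-C\omega^2)-o(1)$. A spherical cap with cosine $x\in[0,3/4]$ has normalized measure at most $(1-x^2)^{n/2}e^{o(n)}$. So, for fixed messages, $G$ is confined to a set of Gaussian measure at most
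\begin{equation*}
\left(\frac{1-r}{1+r}+Cr\omega^2\right)^{n/2}e^{o(n)} .
\end{equation*}
For $r=0$ this bound is trivial. The messages are independent given $G$, so integrating (\ref{eq:p3}) over this set gives
\begin{equation*}
\Pr(W=w,\mathcal G)\le\pi_1(w_1)\pi_2(w_2)\,e^{n(\iota(r)+Cr\omega^2+o(1))}.
\end{equation*}
As $\iota$ is convex and $\iota'(r)\ge r$, taking $C_1\ge C$ ensures that $\iota(r)+Cr\omega^2\le\iota(\rho_*)$. We let $Q_W$ be the law of $W$ given $\mathcal G$.
\end{IEEEproof}

\subsection{Error exponent and maximal error probability}

\begin{lemma}\label{lem:sp}
There is $\rho_0>0$, depending only on $P_1/P_2$, for which the following holds. Let $\rho_*,u\in(0,\rho_0]$ and $k_*\in[1-\rho_0,1]$, and put
\begin{equation*}
\Sigma_*=1+2\rho_*\sqrt{P_1P_2},\qquad\frac1{v_*}=\frac1{\Sigma_*}+\frac{k_*^2}u,\qquad E_*=\iota(\rho_*)+\psi\Big(\frac u{\sigma^2}\Big)+\frac{(1-k_*)^2\Sigma_*}{2\sigma^2}.
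\end{equation*}
If $v<v_*$, then any sequence of codes with rates (\ref{eq:line}) has average error probability at least $e^{-n(E_*+o(1))}$. If in addition $k_*=1$ and $u=\sigma^2$, its maximal error probability does not tend to zero.
\end{lemma}

\begin{IEEEproof}
Suppose that one of the claims fails. In the first case, pass to a subsequence whose error exponent exceeds $E_*$ by a fixed amount. Let $\pi_1,\pi_2$ be any laws bounded by a fixed multiple of the uniform laws, with distance $\omega$, and take $Q_W$ from Lemma \ref{lem:tilt}.

On the support of $Q_W$, we have $[S,S]\le\Sigma_++o(1)$, where $\Sigma_+=\Sigma_*+C\omega^2$. Define $k$ by $1-k=(1-k_*)\sqrt{\Sigma_*/\Sigma_+}$. Then $0\le k-k_*\le C\rho_0\omega^2$. Extend $Q_W$ to a law $Q$ through the channel $Y=kS+\sqrt uZ$, with $Z$ standard.

With $Q$-probability tending to one, the likelihood ratio of $Q$ to the true law is at most $e^{n(E_*+o(1))}$. In the first case, the error probability under $Q$ therefore vanishes. In the second case it also vanishes, because only the message law has changed.

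Condition $Q$ on correct decoding. The new marginals $\pi_i'$ are at most $2\pi_i$. Denote their distance by $\omega'$. We have $d=o(1)$ and $K\le\iota(\rho_*)+o(1)$. For small $\rho_0$, Lemma \ref{lem:main} applies to $Y/k$ with $\vs^2=u/k^2$, since $v<v_*\le u/k_*^2$. Both $|\rho-\rho_*|$ and $|\Sigma-\Sigma_*|$ are at most $C\omega^2+o(1)$, and $1/L=1/\Sigma+k^2/u+o(1)$. Hence
\begin{align*}
K-\iota(\rho)&\le\iota'(\rho_*)(\rho_*-\rho)+o(1)\le C\rho_0\omega^2+o(1),\\
\log\frac{v_*}L&\le v_*\Big(\frac1\Sigma-\frac1{\Sigma_*}\Big)+\frac{v_*}u(k^2-k_*^2)+o(1)\le C\rho_0\omega^2+o(1).
\end{align*}
For small $\rho_0$, (\ref{eq:main}) now gives
\begin{equation*}
c_0\omega'^2\le c_0\omega^2-\tfrac12\log(v_*/v)+o(1).
\end{equation*}
Start from the uniform laws and repeat this step. Each repetition lowers $\omega^2$ by a fixed amount. After a number of steps independent of $n$, it is negative, which is impossible.
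\end{IEEEproof}

Part c) of Theorem \ref{th:conv} follows by taking $\rho_*=\rho_0$, $k_*=1$, and $u=\sigma^2$, with $\beta_0=2\rho_0\sqrt{P_1P_2}$.

For part a), take $\lambda_*$ slightly larger than $\lambda$, and evaluate $t_i$, $t$, and $\nu$ at $\lambda_*$. Consider independent scalar Gaussian inputs of variances $t_1,t_2$, with $Y=S+\sigma Z$ and $\alpha=t/(t+\sigma^2)$. The variable $S-\alpha Y$ has variance $\nu$ and is independent of $Y$. The regression coefficient of $X_i$ on it is $t_i/t$.

Raise the variance of $S-\alpha Y$ to $v(\lambda_*)$, keeping the conditional law of everything else. The divergence of the new law from the old one is $\psi(v(\lambda_*)/\nu)$. Under the new law, $X_i$ has variance $t_i+\lambda_*t_i^2=P_i$, and the correlation coefficient is $\rho_*=\lambda_*t_1t_2/\sqrt{P_1P_2}$. Since the likelihood ratio depends only on $(S,Y)$, the new channel has the form $Y=k_*S+\sqrt uZ$. Computing covariances gives
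\begin{equation*}
k_*=\frac1{1+\lambda_*t},\qquad u=\sigma^2+\frac{\lambda_*t^2}{1+\lambda_*t}.
\end{equation*}
The MMSE of $S$ given $Y$ is now $v(\lambda_*)$, so $v_*=v(\lambda_*)>v(\lambda)$. By the chain rule,
\begin{equation*}
\psi\big(v(\lambda_*)/\nu\big)=\psi(P_1/t_1)+\psi(P_2/t_2)+E_*,
\end{equation*}
that is, $E_*=E(\lambda_*)$. The numbers $\rho_*$, $u$, and $1-k_*$ are $O(\sigma^2)$, so Lemma \ref{lem:sp} applies for small $\sigma_0$. Letting $\lambda_*\downarrow\lambda$ proves a).

\subsection{Dispersion}

We now prove part b), with $v=\nu_0e^{2b/\sqrt n}$. Constants in $O(\cdot)$ may depend on everything except $n$. Let $\alpha=1-\nu_0$, and define
\begin{equation}
\Xi=\frac{|S-\alpha Y|^2-n\nu_0}{2\nu_0\sqrt n}=\frac{\nu_0X_1^TX_2}{\sqrt n}+\Xi_Z,\qquad\Xi_Z=\frac{\alpha(|Z|^2-n)/2-\alpha\sigma S^TZ}{\sqrt n}. \label{eq:Xi}
\end{equation}
Given messages with $[S,S]\to1$, the term $\Xi_Z$ is asymptotically normal with variance $V_Z=\frac12(1-\nu_0^2)$. Note that $V=V_Z+\nu_0^2P_1P_2$. The difficulty is that $X_1^TX_2$ need not be asymptotically normal.

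For uniform messages, take optimal couplings $X_i+\tau N_i=G_i+J_i$ with $G_i\sim\mathcal N_{P_i+\tau^2}$, independently for the two users and independently of $Z$. Let $\bar G_i$, $\bar J_i$, and $\Omega_i$ be the conditional means of $G_i$, $J_i$, and $|J_i|^2$ given $W_i$. Put $\Omega=\Omega_1+\Omega_2$. Then $X_i=\bar G_i+\bar J_i$ and $\E[\bar G_i\bar G_i^T]\preceq2I_n$. In the decomposition
\begin{equation}
X_1^TX_2=\bar G_1^TX_2+\bar J_1^T\bar G_2+\bar J_1^T\bar J_2, \label{eq:dec}
\end{equation}
the first two terms have second moments $O(n)$, and the last is at most $\Omega/2$ in absolute value.

Let $\mathcal A$ be an event determined by $(W,Z)$, on which decoding is correct, and whose probability is bounded away from zero. Conditioned on $\mathcal A$, we have $K,d=O(1/n)$. Denote the resulting distance by $\omega_{\mathcal A}$. Lemma \ref{lem:main}, with $\vs=\sigma$, gives $\Sigma\ge\frac12$ and
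\begin{equation}
\tfrac12\log(v/L)\ge c_0\omega_{\mathcal A}^2-O(1/n). \label{eq:dA}
\end{equation}

A coupling dominated by a multiple of an optimal coupling is optimal between its own marginals \cite[Thm.~4.6]{Villani}. This applies to $(X_i+\tau N_i,G_i)$ given $\mathcal A$. Given $\mathcal A$, the vector $N_i$ is still standard and independent of $W$, and $G_i$ is within $O(n^{-1/2})$ of its original law by (T). The triangle inequality gives
\begin{equation}
\E[\Omega|\mathcal A]\le2n\omega_{\mathcal A}^2+O(1). \label{eq:Om}
\end{equation}
By (\ref{eq:dec}), then, $|\Sigma-1|\le2\omega_{\mathcal A}^2+O(n^{-1/2})$. By (T), $\ip SZ$ and $\|Z\|^2-1$ are $O(n^{-1/2})$, so $1/L=1/\Sigma+1/\sigma^2+O(n^{-1/2})$. The left side of (\ref{eq:dA}) is therefore at most $C\sigma^2\omega_{\mathcal A}^2+O(n^{-1/2})$. For small $\sigma_0$, it follows that $\omega_{\mathcal A}^2=O(n^{-1/2})$.

Consequently $\ip{S-\alpha Y}Y=O(n^{-1/2})$, $L=\|S-\alpha Y\|^2+O(1/n)$, and $\E[\Xi|\mathcal A]=O(1)$. Substituting into (\ref{eq:dA}) and (\ref{eq:Om}),
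\begin{equation*}
\E\Big[\Xi+\frac{c_0\Omega}{2\sqrt n}\,\Big|\,\mathcal A\Big]\le b+o(1),\qquad\E[\Omega|\mathcal A]=O(\sqrt n).
\end{equation*}
This holds for every such $\mathcal A$, along every subsequence. Hence, for each $x>b$,
\begin{equation}
\Pr(\text{correct})\le\Pr\Big(\Xi+\frac{c_0\Omega}{2\sqrt n}\le x,\ \Omega\le n^{3/4}\Big)+o(1). \label{eq:VH}
\end{equation}
Otherwise, the correct outcomes violating one of the two conditions would form an event $\mathcal A$ contradicting the preceding display.

On $\{\Omega\le n^{3/4}\}$, we have $[S,S]\to1$ and $[\bar G_1,\bar G_1]\to P_1$ in probability. Since $\Omega$ and $X_1^TX_2$ are functions of $W$, we may replace $\Xi_Z$ in (\ref{eq:VH}) by any $\mathcal N(0,V_Z)$ variable independent of $W$. Let $\Theta=\bar G_1/|\bar G_1|$, or a fixed unit vector if $\bar G_1=0$. We choose the variable
\begin{equation*}
\nu_0\sqrt{P_1}\,\tau\,\Theta^TN_2+\Xi',
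\end{equation*}
where $\Xi'\sim\mathcal N(0,V_Z-\nu_0^2P_1\tau^2)$ is independent of everything else.

On the same event, $\bar J_1^T\bar G_2/\sqrt n$ and $\bar G_1^TJ_2/\sqrt n$ vanish in probability. Indeed, their second moments given $W_1$ and given $W_2$, respectively, are at most $2\Omega_1/n$ and $2\Omega_2/n$. Also, $\nu_0\bar J_1^T\bar J_2+c_0\Omega/2\ge0$ once $\nu_0\le c_0$. By (\ref{eq:dec}) and the identity $X_2+\tau N_2=G_2+J_2$, the variable in (\ref{eq:VH}) is thus at least
\begin{equation*}
\nu_0\sqrt{P_1}\,\Theta^TG_2+\Xi',
\end{equation*}
up to a term that vanishes in probability. As $G_2$ is independent of $\Theta$, this is exactly normal with mean zero and variance $V$. So $\limsup\Pr(\text{correct})\le\Phi(x/\sqrt V)$. Letting $x\downarrow b$ completes the proof of Theorem \ref{th:conv}.

\section{A matching lattice scheme}

Lattice codes meet the first two bounds.

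\begin{theorem}\label{th:ach}
Let $0<\sigma\le\sigma_0$. For $0\le\lambda\le\lambda_c$ and every real $b$,
\begin{equation*}
\lim_{n\to\infty}-\frac1n\log\epsilon_n(v(\lambda))=E(\lambda),\qquad\lim_{n\to\infty}\epsilon_n\big(\nu_0e^{2b/\sqrt n}\big)=\Phi\big(-b/\sqrt V\big).
\end{equation*}
Moreover, for $\sigma^2<v<\min(P_1,P_2)$, there are deterministic codes with rates (\ref{eq:line}) and vanishing maximal error probability.
\end{theorem}

Passing to random subcodes shows that $\epsilon_n(v)$ is non-increasing in $v$. Letting $b\to-\infty$, we see that $\epsilon_n(v)\to1$ for every $v<\nu_0$. The last claim and Theorem \ref{th:conv}c) show that the rate lost under the maximal error criterion has exact order $1/\mathrm{SNR}$.

Only achievability remains to be proved. We use standard lattice averaging, as in \cite{Loeliger}, and tune the scaling factor following the idea of \cite{LMK}.

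\subsection{Lattice code for the uplink}

\noindent{\bf Encoding}

Let $X_1,X_2$ be independent and uniform on the balls of radii $\sqrt{nP_i}$. Let $\Lambda$ be a lattice whose covolume is $1/(2n)$ times the volume of the ball of radius $\sqrt{nv}$. Given its coset modulo $\Lambda$, the vector $X_i$ is uniform on the points of that coset in the ball. These points will supply the codebook. The probability that there are fewer than $M_i$ of them is at most $M_i$ times the covolume divided by the volume of the ball. This is at most $1/n$, since $M_i\le2(P_i/v)^{n/2}$.

\medskip\noindent{\bf Decoding}

Take $T=X_1+X_2$. The relay knows the coset containing $T$, and outputs its closest point to $\alpha Y$. It succeeds if $\tilde Z=\alpha Y-S$ is closer to $0$ than to any other point of $\Lambda$.

By Siegel's theorem \cite{Siegel}, there is a random lattice of the given covolume for which the expected number of nonzero points in a ball equals the ball's volume divided by the covolume. Apply this to the ball with center $\tilde Z$ and radius $|\tilde Z|$, and fix a lattice that is no worse than average. Then fix two cosets with enough points, and pass to random subsets of sizes $M_i$. This gives a deterministic code, and the bound
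\begin{equation}
\epsilon_n(v)\le\frac1{1-2/n}\,\E\min\Big\{1,\ 2n\Big(\frac{|\tilde Z|^2}{nv}\Big)^{n/2}\Big\}. \label{eq:one}
\end{equation}

\subsection{Error probability}

For the exponent, let $v=v(\lambda)$ and choose
\begin{equation}
\alpha=t/(t+\sigma^2). \label{eq:alpha}
\end{equation}
The density of $X_i$ is at most $e^{n\psi(P_i/t_i)+o(n)}$ times that of $\mathcal N_{t_i}$. If the inputs are replaced by these Gaussian vectors, then $\tilde Z\sim\mathcal N_\nu$. Put $s=\frac12(v/\nu-1)$, which lies in $[0,\frac12]$ because $\lambda\le\lambda_c$. Then $\min\{1,\sqrt x\}\le x^s\le e^{s(x-1)}$ for $x>0$, and for $\tilde Z\sim\mathcal N_\nu$,
\begin{equation*}
\E\,e^{s(|\tilde Z|^2/v-n)}=e^{-ns}(1-2s\nu/v)^{-n/2}=e^{-n\psi(v/\nu)}.
\end{equation*}
Hence (\ref{eq:one}) is at most $e^{-n(E(\lambda)-o(1))}$.

For the dispersion, take $\alpha=1-\nu_0$. The differences $nP_i-|X_i|^2$ are bounded in probability, and $X_1^TX_2/\sqrt n$ is asymptotically $\mathcal N(0,P_1P_2)$. Thus $\Xi$, defined by the first equality in (\ref{eq:Xi}), is asymptotically $\mathcal N(0,V)$. The second term of the minimum in (\ref{eq:one}) equals $\exp\{\sqrt n(\Xi-b+o(1))\}$, with $o(1)$ understood in probability. So the bound tends to $\Phi(-b/\sqrt V)$.

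For the maximal error probability, take $\alpha=1$. Then $\tilde Z=\sigma Z$, so all message pairs have the same error probability, and (\ref{eq:one}) vanishes for $v>\sigma^2$. This proves Theorem \ref{th:ach}.

\subsection{Comparison with the nested lattice scheme}

The nested lattice codes of \cite{NCL} also attain $E(\lambda)$, with rates and powers met up to $o(1)$. By \cite[Thm.~2]{NCL}, their coarse lattices are Rogers-good. Hence the dithered input $X_i$ is uniform on a set filling a fraction $e^{-o(n)}$ of a ball of squared radius $n(P_i+o(1))$. Their fine lattice is Poltyrev-good, so $\mathcal N_\nu$ leaves its Voronoi region with probability at most $e^{-n(\psi(v/\nu)-o(1))}$ for $1<v/\nu\le2$. An error requires $\tilde Z$ to leave that region. The density comparison above therefore applies once their MMSE factor is replaced by (\ref{eq:alpha}).

To measure the gain, put $\mu_0=v/\nu_0$, $\mu=v/\nu$, and $\Pi=P_1^2+P_2^2$. Up to factors $1+O(\sigma^2)$, uniformly for $0<\lambda\le\lambda_c$,
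\begin{equation*}
\lambda\approx\sigma^2(\mu_0-1),\quad\mu-\mu_0\approx v\lambda\Pi,\quad\psi(\mu)-\psi(\mu_0)\approx\tfrac12\lambda^2\Pi,\quad\psi(P_i/t_i)\approx\tfrac14\lambda^2P_i^2 .
\end{equation*}
Substituting into (\ref{eq:E}),
\begin{equation*}
E(\lambda)=\psi(\mu_0)+\tfrac14(P_1^2+P_2^2)(\mu_0-1)^2\sigma^4\big(1+O(\sigma^2)\big).
\end{equation*}
The first term is the exponent of \cite[Thm.~3]{NCL}. The second is positive for small $\sigma_0$, and by Theorem \ref{th:conv} it is all that any code in our model can add.

\section{Conclusion}

We studied function decoding on the uplink of the Gaussian TRC, with non-adaptive encoders, the rate pairs (\ref{eq:line}), and SNR above a finite threshold. Lattice codes have the best possible dispersion, and the best possible error exponent down to about half a bit below the lattice rates. Under the maximal error criterion, deterministic codes lose a rate of order $1/\mathrm{SNR}$.

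We have not computed the threshold, although the low-SNR examples of \cite{ZG,Lim} show that one is needed. The exponent at lower rates and the exact maximal-error rates remain open. The bounds do not cover adaptive encoders or relays that forward without decoding, and so do not determine the capacity region of the TRC.

\end{document}
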